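# Programs as Causal Models: Preserving Nested Causes, and What It Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Security properties can be phrased as nested causal statements, but whether such a statement holds of a program depends on how the program is turned into a causal model. We study this dependence for Boolean circuits, using the modified Halpern–Pearl definition with inputs as causes. A circuit of size $s$ with $m$ outputs can be compiled into $O(k^2ms)$ binary if-then-else equations so that every causal chain of depth at most $k$ ending in an output bit has the truth value dictated by input-output behaviour. This assumes that an outer cause may hold fixed only variables that the inner causes do not affect. We then classify all finite complete libraries of Boolean gates. Each one either preserves all non-nested statements with constant overhead per output, or needs size $2^{n^{\Omega(1)}}$ to avoid spurious causes for some polynomial-size programs on $n$ inputs. Two-input gates fall in the second class, and the factor $m$ cannot be avoided in general. For libraries in the first class and a single output, we determine exactly which non-nested verdicts an implementation can have, and the cost of each pattern of verdicts up to a constant factor.

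## 1 Introduction

When we ask why a system behaved as it did, the answer usually turns on how the system is built. When we ask whether it is secure, we often want an answer that turns only on what it does. An account of security in terms of causes has to reconcile these two demands.

Soloviev and Halpern (2021) proposed such an account, based on statements in which one causal relationship is the effect of another. An official may be entitled to publish a secret, but a bribe should not be the reason that the secret affects the news. This is their reading of *robust declassification* (Zdancewic and Myers 2001). Longer chains of the same kind describe delegated authority. They left for future work the question of how to represent arbitrary programs as causal models to which these statements can be applied.

The obvious representation has one variable for each gate, as in the work of Chockler, Halpern, and Kupferman (2008). It gives wrong answers. Suppose that a report is drafted whenever there is something to report, and a censor suppresses it unless he is bribed. Without a bribe, the public learns nothing. The Halpern–Pearl (HP) definition nevertheless counts the secret as a cause of what is published, because it lets us vary the secret while holding the censor fixed. The secret is then a cause with or without the bribe, and the corrupt system passes the test.

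We could instead use a single equation for each output. This gives the intended verdicts, but hides the whole program inside equations whose tables have exponential size. We ask whether a small model built from simple equations can give the same verdicts, for all security policies at once. We prove four results about programs given as Boolean circuits.

1. **Nested chains can be preserved.** With if-then-else equations, all chains of depth at most $k$ from inputs to an output bit can be preserved with overhead $O(k^2)$ per output (Theorem 3.4). This uses a convention about what outer causes may hold fixed. Preserving all non-nested statements is not enough: a model can do that and still place an ignored input at the head of a delegation chain.
2. **There is a dichotomy for gate libraries.** If some gate of a finite complete library changes value three times along a shortest path between two argument vectors, non-nested statements can be preserved with constant overhead per output. Otherwise, avoiding spurious causes can take size $2^{n^{\Omega(1)}}$ (Theorem 4.3).
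3. **Outputs cannot always share work.** With bounded ranges and in-degree, some linear-size programs need quadratic-size models to preserve all non-nested statements (Theorem 4.4).
4. **The achievable verdicts can be described exactly.** With a library of the first kind and one output, any pattern of non-nested verdicts that meets two trivial conditions can be arranged. The extra cost is the nondeterministic circuit size of the pattern (Theorem 5.2).

Halpern (2016) showed that adding variables to a model can change its causal verdicts, and our censor is a *short circuit* in the sense of Hall (2007). Caltais, Lopuhaä-Zwakenberg, and Stoelinga (2026) classify causes in fault trees, which are monotone circuits. Later accounts of robust declassification have used modal logic (Soloviev, Balliu, and Guanciale 2023) and simulation (Kanniwadi and Myers 2026) in place of causal models.

The closest technical work concerns *hazard-free* circuits (Huffman 1957). Ikenmeyer et al. (2019) proved that hazard-free circuits for monotone functions are no smaller than monotone circuits, and Jukna (2021) gave a direct proof. Hazard-free circuits have no spurious causes, so our lower bound, which borrows their reduction to monotone complexity, applies to a weaker requirement. Their theory is independent of the gate library, whereas ours depends on it. Friedrichs, Függer, and Lenzen (2018) avoid the cost of hazard-freeness using special registers; our models have no memory. Our constructions use an idea from precharged dual-rail logic (Tiri and Verbauwhede 2004), namely that a monotone circuit which starts with all gates at 0 cannot produce a false 1.

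## 2 The HP framework, applied to programs

A *causal model* has finitely many endogenous variables with finite ranges. Each has an equation giving its value in terms of other variables, its *arguments*, and these dependencies are acyclic. A *context* sets the exogenous variables and so determines all values. The formula $[\vec X\leftarrow\vec x]\varphi$ says that $\varphi$ holds once the equations of $\vec X$ are replaced by the constants $\vec x$.

We write $\langle\vec X\leftarrow\vec x'\rangle\varphi$ if there is a set $W$ disjoint from $\vec X$, with actual values $w^*$, such that $[\vec X\leftarrow\vec x',W\leftarrow w^*]\varphi$. We say that $W$ is *held*.

**Definition 2.1** (Halpern 2015). For nonempty $\vec X$, we say that $\vec X=\vec x$ is a *cause* of $\varphi$, written $(\vec X=\vec x)\rightsquigarrow\varphi$, if

- **AC1.** $\vec X=\vec x$ and $\varphi$ are true;
- **AC2.** $\langle\vec X\leftarrow\vec x'\rangle\neg\varphi$ is true for some $\vec x'$;
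- **AC3.** no nonempty proper subset of $\vec X$ satisfies AC2. □

Following Soloviev and Halpern, we allow $\varphi$ to contain causal statements, and omit a value to indicate a disjunction over all values. Thus $S\rightsquigarrow P$ means $\bigvee_{s,p}(S=s)\rightsquigarrow(P=p)$.

Nesting requires some restriction on $W$. Otherwise, holding $P$ would falsify $S\rightsquigarrow P$ whatever the outer cause did. The examples of Soloviev and Halpern hold nothing at outer levels. We allow considerably more. The *cause variables* of $\varphi$ are those that occur in it to the left of $\rightsquigarrow$ or inside $\langle\cdot\rangle$.

**Convention 2.2.** If the effect $\varphi$ has cause variables, then a variable may be held only if it does not occur in $\varphi$ and no intervention on the cause variables of $\varphi$ changes its value. This is judged in the current model, with earlier interventions in force. □

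Non-nested statements keep their usual meaning. Our theorems also hold under every stricter convention for nested effects that permits $W=\varnothing$.

**Definition 2.3.** A *program* is a Boolean circuit of size $s\ge n$ computing some $F:\{0,1\}^n\to\{0,1\}^m$. An *implementation* of $F$ is a causal model with

- binary *inputs* $X_1,\dots,X_n$, which copy the context $x\in\{0,1\}^n$;
- binary *outputs* $Y_1,\dots,Y_m$, which are not arguments of any variable and take the values $F(x)$;
- any number of auxiliary variables.

Only inputs read the context. The *size* $|N|$ of an implementation $N$ is its number of endogenous variables. The *flat model* $M_F$ has no auxiliary variables and has the equations $Y_j=F_j(X_1,\dots,X_n)$. When $m=1$, we write $f$ and $Y$. □

Variables are binary unless we say otherwise, and causes always consist of inputs. Intervening on inputs amounts to changing the context, and holding an input has no effect.

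A *run* $(x,x',W)$ starts in context $x$, holds a set $W$ of non-input variables, and changes the inputs to $x'$. Each variable has an *old* value in context $x$ and a *new* value after the intervention. It is *stable* if these agree, and *stable at $v$* if both equal $v$.

**Definition 2.4.** An implementation is *faithful* if each $Y_j$ is stable in every run $(x,x',W)$ with $F_j(x)=F_j(x')$. A cause of $Y_j=F_j(x)$ in context $x$ is *spurious* if no change to the inputs in that cause changes $F_j$. □

A faithful implementation has no spurious causes. In fact, faithfulness is exactly what non-nested statements require.

**Proposition 2.5.** *An implementation $N$ is faithful iff it agrees with $M_F$, in every context, on all statements $(\vec X=\vec x)\rightsquigarrow\varphi$ in which $\varphi$ is a Boolean combination of atoms about inputs and outputs.*

*Proof.* In a faithful implementation, runs from $x$ to $x'$ produce only output vectors in $\prod_j\{F_j(x),F_j(x')\}$. They produce all of these, since we can hold just a set of outputs. The same is true of $M_F$, so the two models agree.

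Conversely, suppose a run from $x$ to $x'$ changes $Y_j$ although $F_j(x)=F_j(x')$. Consider the effect "the inputs differ from $x'$, or $Y_j=F_j(x)$". In context $x$ it has a cause in $N$ and none in $M_F$. (Effects of this circular kind appear in the appendix of Soloviev and Halpern.) ∎

## 3 Preserving nested statements

We first check the story from the introduction.

**Example 3.1.** Let $S$ be the secret and $B$ the bribe, and let the publication be $P=B\wedge S$. The flat model satisfies $B\rightsquigarrow(S\rightsquigarrow P)$ when $B=1$. Now implement the same program as
$$G_1=S,\qquad G_2=\neg S\vee B,\qquad P=G_1\wedge G_2.$$
When $B=0$, exactly one $G_i$ equals 1, and holding it while flipping $S$ changes $P$. So $S\rightsquigarrow P$ is true in every context. The only auxiliary variable that an outer cause may hold is $G_2$, when $B=1$, and holding it gives $P=S$. Hence $B\rightsquigarrow(S\rightsquigarrow P)$ is always false. □

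That model is unfaithful. However, a faithful model can conceal the same defect until an outer intervention exposes it.

**Example 3.2.** Give the same program an input $U$ that it ignores, and implement it as
$$U'=U,\qquad E=U\oplus U',\qquad G_1=E\wedge S,\qquad G_2=E\wedge(\neg S\vee B),$$
$$G=G_1\wedge G_2,\qquad P=(B\wedge S)\vee G.$$
The old values of $G_1,G_2,G$ are always 0, so $G$ can become 1 only if the new inputs have $S=B=1$. The model is therefore faithful.

In the context $U=0$, $B=S=1$, the statement $B\rightsquigarrow(S\rightsquigarrow P)$ is true. Setting $U\leftarrow1$ while holding $U'$ makes $E=1$, and the statement becomes false by the reasoning of Example 3.1. Thus
$$U\rightsquigarrow\bigl(B\rightsquigarrow(S\rightsquigarrow P)\bigr).$$
An ignored input appears to have authority over the release of the secret. □

**Definition 3.3.** The *flow formulae* for an output $Y$ are generated as follows.

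- The formulae $(\vec X=\vec x)\rightsquigarrow(Y=v)$ and $Y=v\wedge\langle\vec X\leftarrow\vec x'\rangle(Y\ne v)$ are flow formulae of depth 1.
- If $\varphi$ and $\psi$ are flow formulae, so are $\varphi\wedge\psi$ and $\varphi\vee\psi$, with the larger of the two depths.
- If $\varphi$ is a flow formula, so is $(\vec X=\vec x)\rightsquigarrow\varphi$, with depth one greater. □

These include all chains $\vec X_k\rightsquigarrow(\cdots(\vec X_1\rightsquigarrow Y)\cdots)$, with or without values.

**Theorem 3.4.** *Given a program of size $s$ with $m$ outputs and an integer $k\ge1$, we can construct, in time polynomial in $s,m,k$, a faithful implementation $N$ of size $O(k^2ms)$ whose non-input equations are constants or if-then-else gates. Under Convention 2.2, $N$ and $M_F$ agree in every context on every flow formula of depth at most $k$.*

*Proof.* We treat each output separately, so let $f$ be one component of $F$. By De Morgan's laws there is a circuit $C$ of $O(s)$ AND and OR gates, without constants, that computes $f$ from the $2n$ literals $\ell\in\{X_i,\neg X_i\}$. AND and OR are if-then-else gates with a constant argument. We call the inputs of a copy of $C$ its *rails*.

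Let $\mathrm{sel}(A,B,\ell)$ be the single gate "if $\ell$ then $B$ else $A$". For $1\le a,b\le k+1$, define
$$G_{a,0}=0,\qquad G_{0,b}=1,\qquad G_{a,b}=C\Bigl(\bigl(\mathrm{sel}(G_{a,b-1},\,G_{a-1,b},\,\ell)\bigr)_\ell\Bigr),\tag{1}$$
using a fresh copy of $C$ for each pair $(a,b)$. The output is $Y=G_{k+1,k+1}$. This takes $O(k^2s)$ variables.

For a partial assignment $\eta$ to non-input variables, let $N_\eta$ be the model with $\eta$ imposed. Call $\eta$ *$(v,t)$-reachable* if there are assignments $\varnothing=\eta_0\subseteq\dots\subseteq\eta_t=\eta$ and inputs $y_1,\dots,y_t\in f^{-1}(v)$ such that each $\eta_i$ agrees with the values taken in $N_{\eta_{i-1}}$ on input $y_i$.

*Claim 1. Suppose $\eta$ is $(0,t)$-reachable, $t<a$, and $f(y)=0$. Then $G_{a,b}=0$ in $N_\eta$ on input $y$. Dually, if $\eta$ is $(1,t)$-reachable, $t<b$, and $f(y)=1$, then $G_{a,b}=1$.*

We prove the first statement by induction on $a+b$. It is immediate for $b=0$. For $b\ge1$ and each $1\le i\le t$, the assignment $\eta_{i-1}$ is $(0,i-1)$-reachable and $i-1<a-1$. So both $G_{a,b-1}$ and $G_{a-1,b}$ are 0 in $N_{\eta_{i-1}}$ on input $y_i$. By induction on $i$, all rails and gates of copy $(a,b)$ are then 0 as well. Consequently $\eta$ assigns only the value 0 to variables of this copy.

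In $N_\eta$ on input $y$, the induction hypothesis gives $G_{a,b-1}=0$. The rail for $\ell$ is therefore at most $\ell(y)$. As $C$ is monotone and its held gates are 0, we get $G_{a,b}\le f(y)=0$. The dual statement follows by exchanging 0 with 1 and reversing the inequalities. This proves Claim 1.

Call $\eta$ *$t$-balanced* if it is both $(0,t)$-reachable and $(1,t)$-reachable. If $\eta$ is $t$-balanced with $t\le k-1$, then Claim 1 shows that $N_\eta$ computes $f$. Moreover, a run of $N_\eta$ from $x$ extends $\eta$ to an $(f(x),t+1)$-reachable assignment, so Claim 1 also shows that $N_\eta$ is faithful. In particular, $N$ is faithful.

*Claim 2. If $\varphi$ is a flow formula of depth $d$, $\eta$ is $t$-balanced, and $t+d\le k$, then $N_\eta$ and the flat model agree on $\varphi$ for every input $y$.*

We first observe:

(∗) If a flow formula is true in the flat model at $y$, then some $z$ with $f(z)\ne f(y)$ differs from $y$ only in cause variables of that formula.

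This is clear for the two basic forms. It is preserved by $\wedge$ and $\vee$, and by nesting because of AC1.

We now use induction on $\varphi$. The basic forms are handled by the faithfulness of $N_\eta$, and the connectives are immediate. Let $\varphi$ be $(\vec X=\vec x)\rightsquigarrow\psi$ for a flow formula $\psi$. The two models agree on AC1 by induction, so assume that it holds. Choose $z$ by applying (∗) to $\psi$.

Any set $W$ allowed by Convention 2.2 has the same values in $N_\eta$ on $y$ and on $z$. One of these inputs lies in $f^{-1}(0)$ and the other in $f^{-1}(1)$. Holding $W$ therefore extends $\eta$ to a $(t+1)$-balanced assignment $\eta'$. By induction, $\psi$ has its flat truth value in $N_{\eta'}$ on every input.

Thus a subset of $\vec X$ satisfies AC2 in $N_\eta$ iff changing it, with nothing held, can falsify $\psi$ in the flat model. The same criterion describes AC2 in the flat model, where $Y$ may not be held and other outputs are irrelevant. The two models therefore agree on AC2 and AC3. This proves Claim 2, and the theorem is the case $t=0$. ∎

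**Remark 3.5.** A chain that repeats no variable has depth at most $n$. So one model of size $O(n^2ms)$ preserves all such chains, and all their Boolean combinations.

## 4 The choice of gates

If-then-else can be written using AND, OR and NOT, so its role above might look like a convenience. We now show that it can make an exponential difference, even without nesting.

**Definition 4.1.** A *library* $\Gamma$ is a finite set of Boolean functions that contains both constants and suffices to compute every Boolean function. In a *$\Gamma$-implementation*, each non-input equation applies a member of $\Gamma$ to other variables.

A *zigzag* of a Boolean function $g$ is a sequence $p_0,p_1,p_2,p_3$ of argument vectors along which each coordinate changes at most once, while $g$ changes at every step. A library has a zigzag if one of its members does. □

The function "if $x$ then $b$ else $a$" has the zigzag $(x,a,b)=000,010,110,111$. Three-input majority and parity also have zigzags. Functions of two arguments have none, and neither do conjunctions or disjunctions of literals.

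Below, implicit constants may depend on $\Gamma$. We say that $y$ lies *between* $x$ and $z$ if it agrees with them wherever they agree. Our lower bounds come from the step that drove Claim 2: holding variables on which two contexts agree.

**Lemma 4.2.** *Let $N$ implement $f$, and let $f(x)\ne f(z)$. Let $W$ be a set of non-input variables that have the same values in contexts $x$ and $z$. Let $f_W$ be the function computed when $W$ is held at those values.*

*(a) If $N$ is faithful, then $f_W=f$, whatever the ranges of the auxiliary variables.*

*(b) Suppose $N$ uses a library without a zigzag, and $W$ contains all such variables. Then, for $y$ between $x$ and $z$, the bit $f_W(y)\oplus f(x)$ is computed from the bits $y_i\oplus x_i$ by a monotone circuit of size $O(|N|)$.*

*Proof.* (a) The value $f_W(y)$ is the new output of both runs $(x,y,W)$ and $(z,y,W)$. One of $f(x),f(z)$ equals $f(y)$, and the output is stable in the corresponding run.

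(b) Relabel each variable by taking its exclusive or with its value in context $x$. Consider a non-input variable outside $W$, with gate $g$ and argument vectors $p$ and $q$ in contexts $x$ and $z$. Then $g(p)\ne g(q)$. Arguments on which $p$ and $q$ agree are now constant, since they are either held or are inputs on which $x$ and $z$ agree.

Suppose the relabelled gate were not monotone in its remaining arguments. There would then be $r'$ between $p$ and $q$, and $r$ between $p$ and $r'$, with $g(r)\ne g(p)=g(r')$. But then $p,r,r',q$ is a zigzag. So every relabelled gate is monotone, and can be replaced by a bounded number of AND and OR gates. ∎

**Theorem 4.3.** *Let $\Gamma$ be a library.*

*(a) If $\Gamma$ has a zigzag, every program of size $s$ with $m$ outputs has a faithful $\Gamma$-implementation of size $O(ms)$, constructible in polynomial time.*

*(b) If $\Gamma$ has no zigzag, three-input parity has no faithful $\Gamma$-implementation. Moreover, there are single-output programs of size polynomial in $n$ for which every $\Gamma$-implementation without spurious causes has size $2^{n^{\Omega(1)}}$.*

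*Proof.* Part (a) is proved in the appendix.

For (b), apply Lemma 4.2 with $x=0^n$, $z=1^n$ and the largest $W$. A faithful implementation of three-input parity would give a monotone circuit for it, which is impossible.

Now let $f$ be monotone and nonconstant, and let $N$ have no spurious causes. We show that $f_W=f$. Suppose $f(y)=0$ but $f_W(y)=1$. In context $0^n$, the set $\{X_i:y_i=1\}$ then satisfies AC2 for $Y=0$, so it contains a cause. That cause is spurious, since $f$ vanishes on all inputs below $y$. If $f(y)=1$ but $f_W(y)=0$, the same argument applies to $\{X_i:y_i=0\}$ in context $1^n$.

Hence $f$ has a monotone circuit of size $O(|N|)$. Tardos (1988) gave monotone functions that have polynomial-size circuits but require monotone circuits of size $2^{n^{\Omega(1)}}$. ∎

Our constructions repeat the computation for every output. No choice of bounded gates avoids this in general.

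**Theorem 4.4.** *Let $F_j(x)=x_1\oplus\dots\oplus x_j$ for $1\le j\le n$, a program of size $O(n)$. Any faithful implementation whose variables have at most $q$ values and at most $d$ arguments has size at least $n^2/(2d\log_2q)$.*

*Proof.* Let $W_i$ be the set of variables that have $X_i$ as an argument. Suppose contexts $x,z$ agree on $W_i$ but $F_j(x)\ne F_j(z)$ for some $j\ge i$. By Lemma 4.2(a), $Y_j$ still computes $F_j$ when $W_i$ is held. This is impossible, since $F_j$ depends on $X_i$ and nothing now reads $X_i$.

The values of $W_i$ thus determine $(F_i,\dots,F_n)$, which takes $2^{n-i+1}$ values. So $|W_i|\log_2q\ge n-i+1$. Summing over $i$ and using $\sum_i|W_i|\le d|N|$ gives the bound. ∎

## 5 The verdicts an implementation can have

So far we have tried to remove causes that the program's behaviour does not warrant. We now ask which ones an implementer can introduce.

**Definition 5.1.** For an implementation $N$ of a single-output function $f$, let $D(N)$ be the set of pairs $(x,x')$ such that some run from $x$ to $x'$ changes $Y$. A relation $D$ is *admissible* for $f$ if it contains no pair $(x,x)$ and contains every pair with $f(x)\ne f(x')$. □

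The relation $D(N)$ is always admissible. Together with $f$, it determines all non-nested statements about the inputs and output.

Let $L(f)$ be the circuit size of $f$. Let $L_\exists(D)$ be the least size, counting inputs, of a circuit $V$ such that $(x,x')\in D$ iff $V(x,x',w)=1$ for some $w$.

**Theorem 5.2.** *Let $D$ be admissible for $f$.*

*(a) If $\Gamma$ has a zigzag, some $\Gamma$-implementation of $f$ has $D(N)=D$. The least size of such an implementation is $\Theta(n+L(f)+L_\exists(D))$.*

*(b) Some binary implementation of $f$ with at most two arguments per equation has $D(N)=D$ iff, for every zigzag $p_0,p_1,p_2,p_3$ of $f$, the relation $D$ contains $(p_0,p_2)$ or $(p_3,p_1)$.*

*Proof.* An implementation gives a circuit for $f$. It also gives a circuit $V$ of size $O(|N|)$, in which $w$ specifies the held set. This proves the lower bound in (a).

For necessity in (b), apply Lemma 4.2(b) to $p_0$ and $p_3$. If neither pair is in $D(N)$, then $f_W(p_1)=f(p_3)$ and $f_W(p_2)=f(p_0)$. This contradicts monotonicity, as $p_1$ lies between $p_0$ and $p_2$.

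For both constructions, start with an implementation $N_0$ of $f$, with output $Y_0$, such that $D(N_0)\subseteq D$. Theorem 4.3(a) supplies one in case (a), and Proposition A.3 supplies one in case (b).

Add copies $X_i'=X_i$, and a chain of gates computing their parity $H$. For $b,c\in\{0,1\}$, each input index $i$, and each index $j$ of the witness $w$, add the following variables, where brackets denote truth values:
$$\begin{aligned}
K_{i,b,c}&=[X_i=b\wedge H=c], & K'_{i,b,c}&=[K_{i,b,c}=1\wedge H\ne c],\\
\mathit{Old}_{i,b}&=K'_{i,b,0}\vee K'_{i,b,1}, & T&=\mathit{Old}_{1,0}\vee \mathit{Old}_{1,1},\\
\mathit{New}_{i,b}&=[T=1\wedge X_i=b], & T_j&=T,\\
\mathit{Wit}_{j,b}&=[T=1\wedge T_j=b].
\end{aligned}$$
Write $V$ as a constant-free monotone circuit over the literals of $x,x',w$. Feed it $\mathit{Old}$, $\mathit{New}$ and $\mathit{Wit}$ respectively, call its output $E$, and put $Y=Y_0\oplus E$.

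The variables $K'$, $\mathit{Old}$, $T$, $\mathit{New}$, $T_j$, $\mathit{Wit}$ and all gates of this circuit have old value 0 in every context. So $Y$ computes $f$, and each of these variables can become 1 only through its equation.

Consider a run from $x$ to $x'$, and let $w$ list the new values of the $T_j$. If $K'_{i,b,c}$ becomes 1, then $K_{i,b,c}$ has new value 1 although its equation gives 0. It must be held, so $x_i=b$. Hence $\mathit{Old}_{i,b}=1$ implies $x_i=b$. Likewise $\mathit{New}_{i,b}=1$ implies $x'_i=b$, and $\mathit{Wit}_{j,b}=1$ implies $w_j=b$. By monotonicity, $E\le V(x,x',w)$. If $(x,x')\notin D$, then $E$ and $Y_0$ are both stable, and so is $Y$.

Conversely, let $V(x,x',w)=1$. Since $D$ is admissible, $x_i\ne x'_i$ for some $i$. Hold every copy except $X'_i$, so that $H$ flips. Also hold $Y_0$, all the variables $K$, and those $T_j$ with $w_j=0$. The rails now carry exactly the literals of $(x,x',w)$. So $E=1$ and $Y$ changes.

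We have added $O(n+L_\exists(D))$ gates, each with at most two arguments. This proves (b).

For (a), replace each added gate by a constant-size faithful $\Gamma$-implementation of it. Given the old and new arguments of a gate $g$, its possible new values are exactly $g(\text{old})$ and $g(\text{new})$, both before and after replacement. So $D(N)$ is unchanged. ∎

## 6 Consequences for causal security

Divide the inputs of a single-output program into untrusted inputs $\vec U$, secrets $\vec S$, and the rest, with values $u$, $\sigma$ and $t$. For terminating programs observed only through their output, robust declassification (Myers, Sabelfeld, and Zdancewic 2004) says that, for all values,
$$f(u,\sigma,t)=f(u,\sigma',t)\iff f(u',\sigma,t)=f(u',\sigma',t).$$
Define
$$\mathit{leak}_{\sigma'}=\bigvee_v\bigl(Y=v\wedge\langle\vec S\leftarrow\sigma'\rangle(Y\ne v)\bigr).$$
The *causal test* requires that, in every context and for every $\sigma'$, no set of untrusted inputs is a cause of $\mathit{leak}_{\sigma'}$.

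**Proposition 6.1.** *Under Convention 2.2, for every division of the inputs, a faithful implementation of $f$ passes the causal test iff $f$ satisfies robust declassification.*

*Proof.* By faithfulness, $\mathit{leak}_{\sigma'}$ holds at $(u,\sigma,t)$ iff $f(u,\sigma,t)\ne f(u,\sigma',t)$. If robustness fails, then $\vec U$ satisfies AC1 and AC2 in some context with nothing held, so it contains a cause.

Suppose instead that $f$ is robust and $\mathit{leak}_{\sigma'}$ holds at $(u,\sigma,t)$. Any set that may be held has the same values at $(u,\sigma,t)$ and $(u,\sigma',t)$. By Lemma 4.2(a), holding it leaves a model that computes $f$. So $\mathit{leak}_{\sigma'}$ remains true for every $u'$. ∎

For several output bits, take the disjunction of their leak formulae. The first half of the proof still applies, so the test detects every violation. It is exact if nothing may be held at the outer level.

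**Example 6.2.** A vendor submits a model of a single-output program to an auditor, who applies the causal test with nothing held at the outer level. The vendor uses Theorem 5.2(a) with $D=\{(x,x'):x\ne x'\}$, which costs only a constant factor. Now $\mathit{leak}_{\sigma'}$ holds exactly when $\sigma\ne\sigma'$, independently of $u$. The model passes for every policy, whatever the program computes. □

**Example 6.3.** A monitor grants access when the principals who have signed a request form an authorised set. Take the authorised sets to be given by Tardos's function. By the proof of Theorem 4.3(b), for large $n$, every polynomial-size model built from two-input gates misattributes authority. Either it blames a denial on a group that could not have granted access, or it credits a grant to a group that could not have blocked it. With if-then-else gates, a polynomial-size model avoids both errors. By Remark 3.5, it can also get every delegation chain without repeated variables right. □

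## 7 Conclusions

Programs given as circuits can be represented by small causal models in which chains of nested causes reflect input-output behaviour exactly, provided that outer causes hold only what inner causes leave unchanged. The representation has to be chosen for this purpose. A gate-by-gate translation can hide violations, agreement on non-nested statements does not suffice, and two-input gates can force exponential size.

We do not know whether the factor $k^2$ is necessary, or whether Theorem 3.4 holds for every library with a zigzag. That theorem also does not cover negated causal statements inside effects. Finally, our results concern the correctness and size of the representation. They do not make the resulting statements easy to decide.

## Appendix: The power of a zigzag

Every library contains a non-monotone function, from which fixing all but one argument gives NOT. It also contains a non-affine function. Some two-dimensional face of that function has an odd number of ones, so fixing the other arguments gives AND up to negations.

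We can therefore build NOT, AND and OR with the following properties. The negation of a stable variable is stable. A conjunction is stable at 0 if some argument is, and stable at 1 if all arguments are. Disjunction behaves dually.

Call two runs *separated* if some variable is stable in both and has different values in them. The next lemma adapts Huffman's two-level construction.

**Lemma A.1.** *Let $R_0,R_1$ be sets of runs of a model, with each run in $R_1$ separated from each run in $R_0$. Over any library, we can add gates whose last variable is stable at $v$ in every run that extends a run in $R_v$.*

*Proof.* For each $\pi\in R_1$, form the conjunction of the literals that are stable at 1 in $\pi$. Take the disjunction of these conjunctions. In a run extending $\pi$, the conjunction for $\pi$ is stable at 1. In a run extending a member of $R_0$, separation gives each conjunction an argument that is stable at 0. ∎

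**Lemma A.2.** *If $\Gamma$ has a zigzag, there is a constant-size $\Gamma$-circuit $\mathrm{sel}(A,B,\ell)$, for $\ell=X$ or $\ell=\neg X$, with these properties in every run.*

*(S1) If $B$ is stable at 1, the new value of $\ell$ is 1, and the old value of $A$ or of $\ell$ is 1, then the output is stable at 1.*

*(S0) If $A$ is stable at 0, the new value of $\ell$ is 0, and the old value of $B$ or of $\ell$ is 0, then the output is stable at 0.*

*Proof.* It suffices to treat $\ell=X$, since $\neg\,\mathrm{sel}(\neg B,\neg A,X)$ then works for $\neg X$.

Let $p_0,\dots,p_3$ be a zigzag of $g\in\Gamma$. On a shortest path from $p_1$ to $p_2$, take the first step at which $g$ changes, and replace $p_1,p_2$ by its endpoints. After reordering arguments and possibly reversing the sequence, the zigzag is
$$(0,q_1),\ (0,q_2),\ (1,q_2),\ (1,q_3).$$
We may suppose its values are $1,0,1,0$, since complementing $g$ does not affect separation.

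The coordinates on which $q_1$ differs from $q_2$ are disjoint from those on which $q_3$ does. So there is a vector $q(a,b)$, each entry of which is a constant or a literal of $a$ or $b$, with
$$q(1,1)=q_1,\qquad q(0,1)=q_2,\qquad q(0,0)=q_3.$$
Take a model with inputs $A,B,X$, variables $\bar A=\neg A$ and $\bar B=\neg B$, and the four gates $g(X,q(\alpha,\beta))$ for $\alpha\in\{0,A\}$ and $\beta\in\{1,B\}$. By Lemma A.1, it suffices to separate any run $\pi$ meeting the hypothesis of (S1) from any run $\rho$ meeting that of (S0).

Choose $\alpha=0$ if the old value of $X$ in $\pi$ is 1, and $\alpha=A$ otherwise. In the latter case $A$ has old value 1 in $\pi$ and is stable at 0 in $\rho$. So either $A$ or $\bar A$ separates the runs, or both change in $\pi$.

Dually, choose $\beta=1$ if the old value of $X$ in $\rho$ is 0, and $\beta=B$ otherwise. In the latter case either $B$ or $\bar B$ separates the runs, or both change in $\rho$.

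If none of these variables separates the runs, consider the chosen gate. Its new arguments are $(1,q_2)$ in $\pi$ and $(0,q_2)$ in $\rho$. Its old arguments are $(1,q_2)$ or $(0,q_1)$ in $\pi$, and $(0,q_2)$ or $(1,q_3)$ in $\rho$. It is therefore stable at 1 in $\pi$ and at 0 in $\rho$. ∎

*Proof of Theorem 4.3(a).* For each output function $f$, build $G_{2,2}$ by (1), using Lemma A.2 and the AND and OR circuits above. This takes $O(s)$ gates. In a run from $x$ to $x'$ with $f(x')=v$, induction over $C$ gives:

(†) If every rail whose literal has value $v$ on $x'$ is stable at $v$, then that copy of $C$ has its output stable at $v$.

First take $x'=x$, so that all variables are stable. Each selector's first argument is 0 or an earlier $G_{a,b}$ with $a,b\ge1$, and its second is 1 or such a variable. So (S0), (S1) and (†) show successively that $G_{1,1},G_{2,1},G_{1,2},G_{2,2}$ compute $f$.

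Now let $f(x)=f(x')=0$. The selectors of $G_{2,1}$ have first argument 0, and their second argument has old value 0. So $G_{2,1}$ is stable at 0 by (S0) and (†). The selectors of $G_{2,2}$ have first argument $G_{2,1}$, and their second argument has old value 0. So $G_{2,2}$ is also stable at 0. The case $f(x)=f(x')=1$ is dual, using $G_{1,2}$. ∎

**Proposition A.3.** *If $D$ is admissible and meets the condition of Theorem 5.2(b), then $f$ has a binary implementation $N_0$ with at most two arguments per equation and $D(N_0)\subseteq D$.*

*Proof.* Build $A=G_{2,1}$ and $B=G_{1,2}$ as in Theorem 3.4. Each selector involved has a constant argument, so it is a gate with at most two arguments. Add a gate for every Boolean function of every two variables among $A,B,X_1,\dots,X_n$.

Let $R_v$ consist of the runs whose pair of inputs lies outside $D$ and has $f$-value $v$. These include runs that leave the input unchanged, so the output given by Lemma A.1 will compute $f$. It remains to separate $\pi\in R_1$, from $x$ to $x'$, and $\rho\in R_0$, from $z$ to $z'$.

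By Claim 1, $B$ is stable at 1 in $\pi$ and $A$ is stable at 0 in $\rho$. List each variable's values in the order old in $\pi$, new in $\rho$, new in $\pi$, old in $\rho$. Unless $A$ or $B$ already separates the runs, their patterns are $1000$ and $1110$ respectively. Any added gate whose equation produces $1010$ separates the runs, whether or not it is held.

The values of $f$ alternate along $x,z',x',z$, but by the hypothesis on $D$ this sequence is not a zigzag. Some input therefore changes at least twice. Up to complement, its pattern is $1010$, $1011$, $0010$ or $0110$.

The first pattern separates the runs directly. The second does so after conjunction with $B$, and the third after disjunction with $A$. If none of these three occurs, then $0110$ occurs, and any input on which $z'$ and $x'$ differ has pattern $0011$ up to complement. The equality gate on these last two patterns produces $1010$. ∎
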